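# Multi-Access Scheduling with Energy Harvesting and Finite Batteries: A Sharp Condition for the Optimality of the Myopic Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each time slot an access point schedules $K$ of $N$ energy harvesting (EH) nodes, without seeing their batteries, of capacity $B$, or their two-state Markov EH processes, with transition probabilities $p_{ij}>0$. Blasco and Gündüz proved that the myopic policy (MP) maximises the throughput in two special cases of this model, and studied the general case numerically. We treat the general case. If $p_{10}\le 2p_{00}$, then MP is exactly optimal whenever $N\ge CBK$, where $C$ depends only on the EH process. This holds for every horizon, discount factor and link reliability, from every state that can occur after start-up. If $p_{10}>2p_{00}$, it fails for every $N>K$. For correlated arrivals the linear dependence on $B$ cannot be improved. For positively correlated arrivals and networks of any size, the worst-case ratio of the optimal long-run throughput to that of MP lies between $B$ and $2B$. For the model in which transmission resets the EH process, we replace the known sufficient condition by a necessary and sufficient one.

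## I. Introduction

An access point (AP) that polls EH nodes learns about a node only when that node transmits. Each scheduling decision therefore determines both the energy collected now and the information available later. The resulting control problem is a restless multi-armed bandit (RMAB). The simplest rule for it is MP, which in each time slot (TS) schedules the nodes with the largest expected battery levels.

Blasco and Gündüz [1] studied this problem for positively correlated EH processes, that is, for $p_{10}\le p_{00}$. Their main result [1, Theorems 1 and 2] shows that MP is optimal when a transmission interrupts harvesting and resets the EH process to a sufficiently favourable distribution. They also proved optimality for nodes without batteries. In the first case a transmission reveals nothing useful, and in the second nothing is stored. For their general model, which has both storage and useful observations, they gave an upper bound and simulations.

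We prove optimality results for that general model. Our contributions are the following.

- We extend [1, Theorem 1] to arms whose restart distribution depends on their state. Its monotonicity assumption on the dynamics and its decomposability assumption on the reward are not needed (Theorem 1).
- For the reset model, we characterise the optimality of MP for each $N$ and $K$ (Theorem 2). Both hypotheses of [1, Theorem 2] can be dropped when $N/K$ exceeds a constant multiple of $B$.
- Our main result is that, in the general model, MP is exactly optimal for all large $N/K$ if and only if $p_{10}\le 2p_{00}$. For correlated arrivals the required value of $N/K$ is of order $B$ (Theorem 3).
- For positively correlated arrivals, MP always obtains at least $1/(2B)$ of the optimal long-run throughput, and no fraction above $1/B$ can be guaranteed (Theorems 4 and 5).

Section II reviews earlier work and Section III describes the model. Section IV gives the general sufficient condition, which Sections V and VI apply to the two EH models. Section VII bounds the loss of MP, and Section VIII concludes.

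## II. Related Work

The closest work is [1], which extends the results of [2] for static channels. Iannello, Simeone and Spagnolini [3] prove myopic optimality for unit batteries with memoryless arrivals. Gul and Uysal-Biyikoglu [4] give an asymptotically optimal policy for infinite batteries. The survey [5] reviews further results on myopic optimality. We know of no earlier exact result for the general model of [1] with batteries and correlated arrivals.

Batteryless nodes correspond to opportunistic channel access. For identical, positively correlated channels, MP is optimal with one play [6] and with several [7]. It can fail under negative correlation [6], and can be far from optimal for non-identical channels [8]. Wang and Chen [9] treat nonlinear rewards. Ouyang and Teneketzis [10] treat multi-state channels whose rewards are sufficiently separated. Our proof of Theorem 1 follows the exchange scheme used in [1], [6], [7], [9], but bounds the optimal value function directly. The idea that separated rewards can outweigh future losses appears in [10].

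A further line of work concerns arms that are reset when played. Greedy rules are optimal for identical reset processes [11] and for the age of information in symmetric networks [12]. For concave recharging rewards, the greedy rule is a $1/2$-approximation [13]. Concave envelopes, which we use in Section V, provide upper bounds for recovering rewards in [14].

## III. System Model

We use the model of [1, Section III]. There are $N$ nodes and $K<N$ channels. In each TS the AP schedules $K$ nodes. Each scheduled node is independently *active* with probability $p\in(0,1]$, and all other nodes are *idle*. An active node empties its battery, delivers a throughput equal to the energy used, and reports its current EH state. The AP maximises the expected throughput over $T$ TSs, with discount factor $\beta\in(0,1]$.

The EH processes are independent copies of a Markov chain $(X_t)$ on $\{0,1\}$. Each transition into state $1$ adds one unit to the battery, up to the capacity $B\ge1$. We assume throughout that $\mu\triangleq\min_{i,j}p_{ij}>0$, and write

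$$\rho=p_{11}-p_{01}=p_{00}-p_{10},\qquad \pi=\frac{p_{01}}{p_{01}+p_{10}},\qquad S_a=X_1+\dots+X_a .$$

The symbols $\mathbb P_h$ and $\mathbb E_h$ refer to the chain started at $X_0=h$.

The belief state of a node is a pair $(a,h)$. Its *age* $a\ge1$ is the number of TSs since it was last active, and $h$ is its last report. Its expected battery level and its probability of being in EH state $1$ are

$$r(a,h)=\mathbb E_h\min\{B,S_a\},\qquad \omega(a,h)=\pi+(h-\pi)\rho^a. \tag{1}$$

An idle node moves to $\tau(a,h)=(a+1,h)$. An active node in state $x$ moves to $o_1=(1,1)$ with probability $\omega(x)$, and to $o_0=(1,0)$ otherwise.

Let $c=B-r$ be the expected free capacity, and put $r(0,h)=0$. Considering single sample paths gives

$$\delta_h(a)\triangleq r(a,h)-r(a-1,h)=\mathbb P_h(X_a=1,\ S_a\le B)\ge\mu^a,\qquad c(a,h)\ge\mu p_{00}^a. \tag{2}$$

**Definition 1.** An action is *myopic* if it schedules $K$ nodes with the largest values of $r$. A policy is myopic if all its actions are. We say that *MP is optimal* if every myopic policy is optimal.

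**Definition 2.** A belief vector $\mathbf s=(s_1,\dots,s_N)$ is *admissible* if, for each $j\ge1$, at most $jK$ nodes have age at most $j$.

At most $K$ nodes are active per TS. Hence every policy preserves admissibility, and every policy makes any initial vector admissible within $\lceil N/K\rceil$ TSs. If $N\ge mK$, an admissible vector has at least $K$ nodes of age at least $m$.

We call the system *exceptional* if $B=1$ and $p_{10}=p_{00}^k$ for an integer $k\ge2$. This case matters only for tie-breaking.

**Property 1.** *There are an integer $A_0$ and numbers $\alpha\in(0,1)$, $\sigma>0$, depending only on the chain, such that the following holds for every $B$. Let $x,y$ have ages at least $A\triangleq A_0B$, and let $a$ be the smaller age.*

*(i) $c(\tau x)\le\alpha c(x)$ and $|c(\tau x)-c(\tau y)|\le\alpha|c(x)-c(y)|$.*

*(ii) Either $c(x)=c(y)$ or $|c(x)-c(y)|\ge\sigma p_{00}^a$.*

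*(iii) If $c(x)=c(y)$ and $x\ne y$, then $\rho=0$ or the system is exceptional.*

*Proof.* See Appendix A. ∎

## IV. Restless Bandits with State-Dependent Restarts

### A. Definitions

In this section the node state space, the bounded function $r$, the idle map $\tau$, the restart states $o_0,o_1$ and the restart probability $\omega$ are arbitrary. Scheduling a set $\mathcal K$ earns $R((r(s_i))_{i\in\mathcal K})$. We assume that $R$ is symmetric, and that raising one argument by $t\ge0$ raises $R$ by an amount in $[\Delta_lt,\Delta_ut]$, where $0\le\Delta_l\le\Delta_u$. For throughput, $\Delta_l=\Delta_u=p$.

The optimal value functions satisfy $V_{T+1}=0$ and

$$V_n(\mathbf s)=\max_{\mathcal K}Q_n(\mathbf s,\mathcal K),\qquad Q_n(\mathbf s,\mathcal K)=R((r(s_i))_{i\in\mathcal K})+\beta\,\mathbb E\,V_{n+1}(\mathbf s'),$$

where $\mathbf s'$ is the next vector. Each $V_n$ is symmetric. Put

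$$u(n)=\sum_{k=0}^{T-n}(\beta(1-p))^k,\qquad U=u(2),$$

and note that $\beta pU\le\beta p/(1-\beta+\beta p)\le1$.

Let $\mathcal A$ be a set of vectors that is closed under permutations. We also require it to be closed under restarting at most $K$ nodes, each in either restart state, while applying $\tau$ to the rest. Let $\mathcal O$ contain the state of every node that a myopic action can schedule at a vector in $\mathcal A$. For a fixed $\eta\ge0$ define

$$D(x,y)=\sup_{k\ge0:\ \tau^kx\in\mathcal O}\Big\{[r(\tau^kx)-r(\tau^ky)]^++\eta\,|\omega(\tau^kx)-\omega(\tau^ky)|\Big\},$$

with $\sup\emptyset=0$. Then $D(\tau x,\tau y)\le D(x,y)$. We use two conditions.

**(C1)** $D(o_0,o_1)\le\eta$ and $D(o_1,o_0)\le\eta$.

**(C2)** For all $x\in\mathcal O$ and all $y$ with $r(y)<r(x)$,

$$\Delta_l\big(r(x)-r(y)\big)\ge\Delta_u\beta pU\big(D(\tau x,\tau y)+\eta|\omega(x)-\omega(y)|\big). \tag{3}$$

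The supremum in $D$ covers only the times at which MP could schedule the node. Thus $\eta$ can be small even when $o_0$ and $o_1$ are very different.

### B. Proof of the optimality of MP

Assume (C1) and (C2). We prove myopic optimality by backward induction, together with the bound

$$V_n(x,\mathbf z)-V_n(y,\mathbf z)\le\Delta_u u(n)D(x,y)\quad\text{for all }(x,\mathbf z),(y,\mathbf z)\in\mathcal A. \tag{4}$$

If (4) holds at TS $n+1$, then (C1) gives, for vectors in $\mathcal A$,

$$|V_{n+1}(o_1,\mathbf z)-V_{n+1}(o_0,\mathbf z)|\le\Delta_uU\eta. \tag{5}$$

**Lemma 1.** *If (4) holds at TS $n+1$, then at each $\mathbf s\in\mathcal A$ some myopic action is optimal in TS $n$. If (3) also holds when $r(y)=r(x)$, then every myopic action is optimal.*

*Proof.* Let $\mathcal K$ be a non-myopic action. Choose an unscheduled node $j$ with the largest $r$, and a node $i\in\mathcal K$ with smaller $r$. Write $x=s_j$ and $y=s_i$. At most $K-1$ nodes have a larger $r$ than $j$, so $x\in\mathcal O$.

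Replace $i$ by $j$. Couple the two actions so that the common nodes have the same outcomes, and $i$ is active under the old action exactly when $j$ is active under the new one. The immediate reward increases by at least $\Delta_l(r(x)-r(y))$.

With probability $1-p$ the next vectors coincide. Otherwise, up to order, the old action leads to $(\tau x,o_H,\mathbf z)$ and the new one to $(\tau y,o_{H'},\mathbf z)$, where $H$ and $H'$ are Bernoulli with means $\omega(y)$ and $\omega(x)$. By (4) and (5), the expected continuation value then decreases by at most

$$\Delta_uU\big(D(\tau x,\tau y)+\eta|\omega(x)-\omega(y)|\big).$$

By (3), the exchange does not decrease $Q_n$. Each exchange strictly increases $\sum_{i\in\mathcal K}r(s_i)$, so finitely many exchanges lead to a myopic action.

Any two myopic actions are connected by exchanges of nodes in $\mathcal O$ with equal $r$. The same calculation therefore proves the second claim. ∎

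**Lemma 2.** *If (4) holds at TS $n+1$, then it holds at TS $n$.*

*Proof.* By Lemma 1, there is an optimal myopic action at $(x,\mathbf z)$. Use the same action at $(y,\mathbf z)$, and couple the outcomes. If the first node is not scheduled, the difference in $Q_n$ is at most $\beta\Delta_uu(n+1)D(\tau x,\tau y)$. If it is scheduled, then $x\in\mathcal O$, and by (5) the difference is at most

$$\Delta_u[r(x)-r(y)]^++\beta pU\Delta_u\eta|\omega(x)-\omega(y)|+\beta(1-p)\Delta_uu(n+1)D(\tau x,\tau y).$$

Since $\beta pU\le1$ and $u(n)=1+\beta(1-p)u(n+1)\ge u(n+1)$, both bounds are at most $\Delta_uu(n)D(x,y)$. ∎

**Theorem 1.** *Under (C1) and (C2), some myopic policy is optimal from every vector in $\mathcal A$. If (3) also holds when $r(y)=r(x)$, then MP is optimal from every vector in $\mathcal A$.*

*Proof.* Inequality (4) is trivial at TS $T+1$. Apply Lemmas 1 and 2 for $n=T,\dots,1$. ∎

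**Corollary 1.** *Suppose that $o_0=o_1$ and $|r(\tau x)-r(\tau y)|\le|r(x)-r(y)|$ for all $x,y$. Then MP is optimal from every vector if*

$$\Delta_l\ge\Delta_u\beta p\sum_{k=0}^{T-2}(\beta(1-p))^k .$$

*Proof.* Take $\eta=0$, and let $\mathcal A$ and $\mathcal O$ be the full spaces. ∎

Corollary 1 contains [1, Theorem 1], where the sum runs up to $T$, $\tau$ is increasing, and $R$ is affine in each argument. It also shows that scheduling the oldest nodes is optimal whenever the expected throughput of an active node is a bounded, strictly increasing, concave function of its age.

## V. Non-Simultaneous Energy Harvesting and Data Transmission

In the model of [1, Section IV], an active node harvests nothing, and its EH state is then redrawn with probabilities $(e_0,e_1)$. The belief state is the age alone. The expected battery level is the strictly increasing function

$$f(a)=e_0r(a-1,0)+e_1r(a-1,1).$$

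Write $f'(a)=f(a+1)-f(a)$. Theorem 2 of [1] assumes $p_{11}\ge p_{01}$ and $e_0\le1-\pi$, which make $f$ concave. Here we assume neither.

**Theorem 2.** *Let $m=\lfloor N/K\rfloor$. MP is optimal from every admissible vector, for all $p$, $\beta$ and $T$, if and only if*

$$f'(a+1)\le f'(a)\ \ \text{for } a\ge m,\qquad f(m)-f(j)\ge(m-j)f'(m)\ \ \text{for } 1\le j<m. \tag{6}$$

*Proof.* Assume (6). Let $\bar f(a)=f(a)$ for $a\ge m$, and $\bar f(a)=f(m)-(m-a)f'(m)$ for $a<m$. Then $\bar f$ is strictly increasing and concave, and $\bar f\ge f$. By Corollary 1, MP is optimal for $\bar f$. From an admissible vector MP schedules only ages at least $m$, where $\bar f=f$. Hence it is optimal for $f$.

For the converse take $p=\beta=1$. For $a\ge m$, start with $K$ nodes of age $a+1$ and $N-K$ nodes of age $a$, which is admissible, and let $T=2$. Replacing one older node by a younger one in TS 1, and then using MP, gains $f'(a+1)-f'(a)$ over MP. This gives the first condition.

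Next write $N=mK+q$ with $0\le q<K$. Start with $K$ nodes of each age $1,\dots,m$ and $q$ nodes of age $m+1$. MP preserves this age profile, always scheduling $q$ nodes of age $m+1$ and $K-q$ of age $m$. Let $T=m-j+1$. In TS 1 replace a node of age $m$ by one of age $j$, and then use MP. This loses $f(m)-f(j)$ in TS 1. In each of the next $m-j$ TSs it schedules $q+1$ nodes of age $m+1$ and $K-q-1$ of age $m$, gaining $f'(m)$. This gives the second condition. ∎

**Corollary 2.** *For every chain there is a constant $C$ such that, for all $e_0,B,p,\beta,T$ and all $N\ge CBK$, MP is optimal from every admissible vector.*

*Proof.* We have $f'(a)=e_0\delta_0(a)+e_1\delta_1(a)\le1$. Property 1(i) with $y=\tau x$ gives $f'(a+1)\le\alpha f'(a)$ for $a>A$. By (2), $f'(j)\ge\mu^A$ for $j\le A$. Choose an integer $C$ with $\alpha^{C-A_0-1}\le\mu^{A_0}$. For $m\ge CB$ we get $f'(m)\le\alpha^{m-A-1}\le\mu^A$. Thus $f'(m)\le f'(j)$ for all $j<m$, and (6) holds. ∎

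## VI. Simultaneous Energy Harvesting and Data Transmission with Batteries

We now return to the general model of Section III.

**Theorem 3.**

*(a) Suppose that $p_{10}\le2p_{00}$. There is a constant $C$, depending only on the chain, such that for all $B,p,\beta,T$ and all $N\ge CBK$, some myopic policy is optimal from every admissible vector. Unless the system is exceptional, every myopic policy is optimal.*

*(b) Suppose that $p_{10}>2p_{00}$. For all $B,p,\beta$ and all $N>K$, there is an admissible vector from which no myopic policy is optimal for $T=\lfloor N/K\rfloor+1$.*

*(c) Suppose that $\rho\ne0$. For all sufficiently large $B$, and $2K\le N\le(B-2)K$, there is an admissible vector from which no myopic policy is optimal for $p=\beta=1$ and $T=2$.*

The threshold comes from comparing two rates. At age $a$, differences in expected battery level decay at the exponential rate $p_{00}^a$, while the information in the last report decays as $|\rho|^a$. The condition $p_{10}\le2p_{00}$ is equivalent to $|\rho|\le p_{00}$.

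*Proof of (a).* For an integer $C>A_0$ put

$$m=CB,\qquad \varepsilon=\max_hc(m,h),\qquad \mathcal O=\{x:c(x)\le\varepsilon\},\qquad \eta=\frac{\varepsilon}{\mu(1-|\rho|)}.$$

Let $\mathcal A$ be the set of admissible vectors. Each of them has at least $K$ nodes of age at least $m$, so myopic actions schedule only states in $\mathcal O$.

Property 1(i) gives $\varepsilon\le B\alpha^{(C-A_0)B}$. We can therefore choose $C$, independently of $B$, so that

$$\varepsilon+2\eta<\mu^{A_0B}=\mu^A,\qquad 4\eta\le\sigma(1-\alpha). \tag{7}$$

By (2), states of age below $A$ have $c\ge\mu^A$. Hence all states in $\mathcal O$ have age at least $A$.

We first check (C1). The probabilities of a path under $\mathbb P_0$ and $\mathbb P_1$ differ by a factor of at most $1/\mu$. If $(a,h)\in\mathcal O$, then

$$r(a,h)-r(a,1-h)\le c(a,1-h)\le\varepsilon/\mu,\qquad |\omega(a,h)-\omega(a,1-h)|\le|\rho|.$$

Thus $D(o_h,o_{1-h})\le\varepsilon/\mu+\eta|\rho|=\eta$.

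We next check (C2). Applying $\tau$ multiplies differences of $\omega$ by $\rho$. Also $\Delta_l=\Delta_u$ and $\beta pU\le1$. It therefore suffices to show, for $x\in\mathcal O$, $c(y)>c(x)$ and $k\ge1$, that

$$[c(\tau^ky)-c(\tau^kx)]^++2\eta|\omega(x)-\omega(y)|\le c(y)-c(x). \tag{8}$$

- *Case 1: $y$ has age below $A$.* By (2), $c(\tau^ky)\le c(y)-\mu^A$. By (7), the left side of (8) is at most $c(y)-\mu^A+2\eta<c(y)-\varepsilon\le c(y)-c(x)$.
- *Case 2: $y$ has age at least $A$.* By Property 1(i), the first term is at most $\alpha(c(y)-c(x))$. Let $a$ be the smaller age. Equation (1) and Property 1(ii) give
$$|\omega(x)-\omega(y)|\le2|\rho|^a\le2p_{00}^a\le\frac2\sigma\big(c(y)-c(x)\big).$$
The second inequality in (7) now gives (8).

Finally, suppose that the system is not exceptional, and let $c(y)=c(x)$ with $x\in\mathcal O$. By Property 1(iii), either $x=y$ or $\omega$ is constant. Together with Property 1(i), this makes both sides of (8) zero. Theorem 1 gives both claims. ∎

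*Proof of (b).* See Appendix B. ∎

*Proof of (c).* Let $a\in\{B-2,B-1\}$ be even, with $B$ large enough that $r(a,h)>1$ for both $h$. No overflow occurs up to age $a+1$, so

$$r(b,1)-r(b,0)=\rho+\dots+\rho^b\qquad(b\le a+1).$$

For $b=a$ this has the sign of $\rho$, and so does $\rho^{a+1}$. Hence the gap between the two reports grows by $|\rho|^{a+1}$ from age $a$ to age $a+1$.

Give all nodes age $a$, which is admissible, and give exactly $K$ of them the report with the larger $r$. MP schedules these in TS 1 and $K$ of the others in TS 2. Exchanging the TSs of one node of each kind gains $|\rho|^{a+1}>0$. ∎

**Remark 1.** Apart from admissibility, the example in (c) works for every $N\ge2K$. Part (a) therefore cannot hold for all initial vectors.

For unit batteries and weak correlation, there is no restriction on the network size or the initial vector.

**Corollary 3.** *If $B=1$ and $|\rho|\le p_{00}p_{01}/2$, then MP is optimal for all $N,K,p,\beta,T$, from every vector.*

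*Proof.* Here $c(a,h)=p_{h0}p_{00}^{a-1}$. The two states of age $a$ differ in $c$ by $|\rho|p_{00}^{a-1}\ge|\rho|^a$, and

$$\min_hc(a,h)-\max_hc(a+1,h)\ge(p_{00}p_{01}-|\rho|)p_{00}^{a-1}\ge|\rho|^a .$$

So the states can be listed in order of increasing $r$, with nondecreasing ages and alternating reports. By (1), consecutive states whose smaller age is $a$ differ in $\omega$ by at most $|\rho|^a$. Hence $|\omega(x)-\omega(y)|\le|r(x)-r(y)|$ for all $x,y$.

Let $\mathcal A$ and $\mathcal O$ be the full spaces and let $\eta=|\rho|/(1-|\rho|)$. Then (C1) holds, because $|\rho|+\eta|\rho|=\eta$. The map $\tau$ multiplies differences of $r$ by $p_{00}$, so (3), including ties, follows from $p_{00}+\eta(1+|\rho|)\le1$. This holds because $|\rho|\le1/8$ gives $\eta(1+|\rho|)\le\frac97|\rho|\le p_{01}$. ∎

## VII. Bounds on the Loss of the Myopic Policy

We now allow any network size and any initial vector in the general model. As in [1], we assume $\rho\ge0$. Put

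$$\Gamma=1+\rho+\dots+\rho^{B-1}\le\min\{B,\ 1/(1-\rho)\},$$

and let $V^{\rm MP}$ be the value of any myopic policy. We bound the throughput by one part that depends on the ages and another that depends on the reports.

**Lemma 3.** *There is a strictly increasing concave function $\varphi$ such that $\varphi(a)\le r(a,h)\le\Gamma(\varphi(a)+\rho h)$ for all $(a,h)$.*

Let $\Phi_n$ and $\Omega_n$ be the optimal value functions when the reward $r(a,h)$ is replaced by $\varphi(a)$ and by $\omega(a,h)$, respectively.

**Lemma 4.** *From every vector, $\Phi_1\le V^{\rm MP}$ and $p_{11}\Omega_1\le V^{\rm MP}$.*

Both lemmas are proved in Appendix C.

**Theorem 4.** *If $\rho\ge0$, then for all $N,K,B,p,\beta,T$ and every initial vector,*

$$V_1\le\Gamma\Big(1+\frac{\rho}{p_{11}}\Big)V^{\rm MP}+\rho\Gamma N .$$

*In particular, MP obtains at least $1/(2\Gamma)\ge1/(2B)$ of the optimal long-run average throughput.*

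*Proof.* Apply the upper bound of Lemma 3 to every activation under an optimal policy. The terms $\varphi(a)$ have an expected discounted sum of at most $\Phi_1$. An activation with $h=1$ is either the first activation of that node or the next one after a report of $1$. That report occurred earlier, so it has at least as large a discount weight. Hence the terms $h$ have an expected discounted sum of at most $N+\Omega_1$. Therefore $V_1\le\Gamma\Phi_1+\rho\Gamma(N+\Omega_1)$, and Lemma 4 completes the proof. ∎

**Theorem 5.** *Let $K=p=\beta=1$. For every $B$ and $\xi>0$, there are systems with $\rho>0$ and arbitrarily large $N$ in which, from every initial vector,*

$$\limsup_{T\to\infty}V^{\rm MP}/T\le1+\xi,\qquad\liminf_{T\to\infty}V_1/T\ge B-\xi .$$

*Proof.* See Appendix D. ∎

Theorem 5 also shows that the constant $C$ in Theorem 3(a) must depend on the chain.

## VIII. Conclusions

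With finite batteries and simultaneous harvesting and transmission, a myopic policy is exactly optimal in all sufficiently large networks precisely when $p_{10}\le2p_{00}$. For a fixed correlated chain, the necessary number of nodes per channel is of order $B$. Our proof works in a regime where the scheduled batteries are nearly full, and we have not optimised the constant $C$. Over all network sizes and positively correlated chains, the worst-case long-run loss factor of MP lies between $B$ and $2B$. Its exact value remains open.

## Appendix A: Proof of Property 1

Write $c_B(a,h)=\mathbb E_h(B-S_a)^+$ when the capacity matters, and let $g(a)=c_{B-1}(a,1)$. Thus $g=0$ if $B=1$. Conditioning on $X_1$ gives

$$c(a+1,h)=p_{h0}\,c(a,0)+p_{h1}\,g(a). \tag{9}$$

We first show that the last term is negligible. Let $a>3B$ and $j\le B-2$. A binary path of length $a$ with $j$ ones contains at least $a-2-3j\ge a-3B$ occurrences of $000$. Changing one occurrence to $010$ multiplies the probability of the path by $p_{01}p_{10}/p_{00}^2\ge\mu^2$. Each resulting path arises in at most $j+1\le B$ ways. Therefore

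$$\mathbb P_0(S_a=j)\le\frac{B}{\mu^2(a-3B)}\,\mathbb P_0(S_a=j+1).$$

Multiply by $B-1-j$, sum over $j$, and use $\mathbb P_1\le\mathbb P_0/\mu$ on paths. This gives

$$g(a)\le\frac{B}{\mu^3(a-3B)}\,c(a,0).$$

All limits below are taken as $a/B\to\infty$, and are uniform in $B$. By (9), $c(a+1,h)=p_{h0}c(a,0)(1+o(1))$. For each fixed $d\ge0$ it follows that

$$\frac{c(a+d,h')}{c(a,h)}\longrightarrow\frac{p_{00}^d\,p_{h'0}}{p_{h0}}. \tag{10}$$

Put $\alpha=(1+p_{00})/2$. The first claim in (i) follows from (10). For the other claims, let $x=(a,h)$ and $y=(a+d,h')$ be distinct, with $d\ge0$.

*Case 1: $p_{00}^dp_{h'0}\ne p_{h0}$.* For large $a/B$ we have $c(y)/c(x)\le\alpha^d/\mu$, which is at most $1/2$ for all but finitely many $d$. For the remaining $d$, the limit in (10) differs from $1$. So there is $\sigma'>0$, depending only on the chain, such that for large $a/B$

$$|c(x)-c(y)|\ge\sigma'\big(c(x)+c(y)\big).$$

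This excludes ties and, with (2), proves (ii). It also proves (i), because (10) gives

$$|c(\tau x)-c(\tau y)|\le p_{00}|c(x)-c(y)|+o(1)\big(c(x)+c(y)\big).$$

*Case 2: $p_{00}^dp_{h'0}=p_{h0}$.* Since $x\neq y$, we have $h\ne h'$. If $h=0$, then $p_{10}=p_{00}^{1-d}<1$ forces $d=0$, and we may exchange $x$ and $y$. So we may assume that $x=(a,1)$, $y=(a+d,0)$ and $p_{10}=p_{00}^{d+1}$. The chain determines $d$.

Iterating (9) gives

$$c(a+d,0)=p_{00}^{d+1}c(a-1,0)+p_{01}\sum_{k=0}^dp_{00}^{d-k}g(a-1+k).$$

Also $p_{11}=1-p_{00}^{d+1}=p_{01}\sum_{k=0}^dp_{00}^{d-k}$. Subtracting from the expression (9) for $c(a,1)$, we obtain

$$c(x)-c(y)=p_{01}\sum_{k=1}^dp_{00}^{d-k}\big(g(a-1)-g(a-1+k)\big).$$

If $d=0$ or $B=1$, this vanishes for every $a$, so (i) and (ii) hold. In these cases $\rho=0$ or the system is exceptional, as (iii) requires.

Otherwise, apply (10) with capacity $B-1$. It gives

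$$c(x)-c(y)=(\gamma+o(1))\,g(a-1),\qquad \gamma=p_{01}\sum_{k=1}^dp_{00}^{d-k}(1-p_{00}^k)>0 .$$

Since $g(a)/g(a-1)\to p_{00}$ and $g(a-1)\ge\mu p_{00}^{a}$, claims (i) and (ii) follow, and there is no tie. Taking $A_0$ large enough completes the proof. ∎

## Appendix B: Proof of Theorem 3(b)

Here $\rho<-p_{00}$. We need two inequalities:

$$r(a,0)>r(a,1)\ \ (a\ge1),\qquad \min_hr(2,h)>\max_hr(1,h). \tag{11}$$

For the first, the time of the first harvest exceeds $b\ge1$ with probability $p_{h0}p_{00}^{b-1}$, which is strictly larger for $h=1$. The later times between harvests do not depend on $h$. For the second, $r(2,h)\ge1-p_{10}p_{00}>p_{01}=\max_{h'}r(1,h')$.

Let $m=\lfloor N/K\rfloor$ and $T=m+1$. Start node $1$ in state $(t,1)$ and each node $i\ge2$ in state $(2t+i,1)$. The ages are distinct, so the vector is admissible. Let $t\to\infty$ through odd integers.

Call a node *unused* until it is first active. By (10), unused nodes have $r=B-o(|\rho|^t)$. For large $t$ they have a larger $r$ than all used nodes, and node $1$, while unused, has the smallest $r$ among them. At least $K$ unused nodes are available in each of the TSs $1,\dots,m$.

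Define a reference system in which every unused node has $r=B$ and reports $1$ with probability $\pi$. Consider the policies that schedule only unused nodes up to TS $m$ and act myopically in TS $T$. By symmetry they all have the same value $V^\infty$ in the reference system.

A myopic policy schedules node $1$ before TS $T$ only when exactly $K$ unused nodes remain. This can happen only in TS $m$, with $N=mK$, and hence $m\ge2$. In TS $T$ at least $K$ other nodes then have age at least $2$. By (11), the report of node $1$ has no effect on the throughput. Every other unused node reports $1$ with probability $\pi+O(|\rho|^{2t})$. Since $N$ and $T$ are fixed, every myopic policy has value

$$V^\infty+o(|\rho|^t).$$

Now consider a policy that includes node $1$ in TS 1 and is myopic afterwards. If node $1$ is idle in TS 1, it is not scheduled again before TS $T$. If it is active, it reports $0$ with probability $(1-\pi)(1+|\rho|^t)$. The value of this policy is therefore

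$$V^\infty+\beta^mp(1-\pi)G\,|\rho|^t+o(|\rho|^t).$$

Here $G$ is the expected increase in the reward of TS $T$ in the reference system, given that node $1$ was active in TS 1, when its state is $(m,0)$ rather than $(m,1)$. It does not depend on $t$.

By (11), the increase is nonnegative for every outcome. It is strictly positive when all nodes scheduled up to TS $m$ are active and all the others among them report $1$. Indeed, fewer than $K$ unused nodes then remain, and node $1$ has the largest $r$ among the used nodes in either state. This event has positive probability, so $G>0$. For large odd $t$, this policy beats every myopic policy. ∎

## Appendix C: Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* We may generate each step of the chain by keeping the state with probability $\rho$, and otherwise drawing it from the stationary distribution. Let $\delta_\pi(a)=\mathbb P(X_a=1,\ S_a\le B)$ for the stationary chain. Dropping $X_1$ from the sum and shifting time shows that $\delta_\pi$ is nonincreasing.

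Conditioning on the first step gives

$$\delta_0(a)=(1-\rho)\delta_\pi(a)+\rho\,\delta_0(a-1),\qquad\delta_0(0)=0 .$$

Thus $\delta_0(a+k)\le\delta_0(a)+\rho\,\delta_0(a+k-1)$ for $a,k\ge1$. Hence $\delta_0(a+k)\le\Gamma\delta_0(a)$ for $0\le k<B$.

Now let $b\ge a+B$. On the event $\{X_b=1,\ S_b\le B\}$, the chain is in state $0$ at one of the $B$ times $b-a-B+1,\dots,b-a$. The Markov property at the first such time gives $\delta_0(b)\le\max_{0\le k<B}\delta_0(a+k)$. So $\delta_0(b)\le\Gamma\delta_0(a)$ for all $b\ge a$. The function

$$\varphi(a)=\sum_{b=1}^a\min_{1\le j\le b}\delta_0(j)$$

is therefore strictly increasing and concave, with $\varphi(a)\le r(a,0)\le\Gamma\varphi(a)$.

Finally, couple the chains started at $0$ and $1$ by using the same redraws. They differ for the first $J$ steps, where $\mathbb P(J\ge k)=\rho^k$, and agree afterwards. Hence

$$0\le r(a,1)-r(a,0)\le\mathbb E\min\{J,B\}=\rho\Gamma .\qquad ∎$$

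*Proof of Lemma 4.* Fix a vector with states $s_i=(a_i,h_i)$, and let $\mathcal K$ be the action of the myopic policy. In each auxiliary problem we start from an optimal action and reach $\mathcal K$ by exchanges. Each exchange replaces a node $j\notin\mathcal K$ by a node $i\in\mathcal K$, so $r(s_i)\ge r(s_j)$. We couple the outcomes as in Lemma 1.

*The reward $\varphi$.* By Corollary 1, it is optimal to schedule the oldest nodes, so we may take $a_j\ge a_i$. The function $\Phi_{n+1}$ is symmetric and nondecreasing in each age. An exchange therefore does not decrease the continuation value. It decreases the immediate reward by

$$p\big(\varphi(a_j)-\varphi(a_i)\big)\le p\big(r(s_i)-\varphi(a_i)\big).$$

Using also $\varphi\le r$ for the nodes that are not exchanged, we get

$$\Phi_n(\mathbf s)\le p\sum_{i\in\mathcal K}r(s_i)+\beta\,\mathbb E\,\Phi_{n+1}(\mathbf s'),$$

where $\mathbf s'$ is the next vector under $\mathcal K$. Iterating gives $\Phi_1\le V^{\rm MP}$.

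*The reward $\omega$.* This is the batteryless problem of [1, Section V], with beliefs $w_i=\omega(s_i)\in[p_{01},p_{11}]$. We regard $\Omega_n$ as a function of these beliefs. For a list $\mathbf w$, let $W_n(\mathbf w)$ be the value of the following policy. It schedules the first $K$ nodes, moves nodes that report $1$ to the front and nodes that report $0$ to the back, and keeps the other nodes in order. We use [1, Lemma 4 and Theorem 3], which extend [7]: if $\rho\ge0$ and $\mathbf w$ is nonincreasing, then

$$\Omega_n(\mathbf w)=W_n(\mathbf w)\le1+W_n(w_N,w_1,\dots,w_{N-1}). \tag{12}$$

The value of any fixed history-dependent policy is affine in each initial belief. Thus $W_n$ is affine, and $\Omega_n$ is convex, in each coordinate.

For $w\in[0,1]$ put $\hat w=wp_{11}+(1-w)p_{01}$. Let $\mathbf z$ be nonincreasing, with entries in $[p_{01},p_{11}]$. We have

$$\Omega_n(\hat w,\mathbf z)\ge W_n(\hat w,\mathbf z)=wW_n(p_{11},\mathbf z)+(1-w)W_n(p_{01},\mathbf z).$$

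Apply (12) to $(p_{11},\mathbf z)$ and to $(\mathbf z,p_{01})$. Together with convexity, this gives

$$0\le w\,\Omega_n(p_{11},\mathbf z)+(1-w)\,\Omega_n(p_{01},\mathbf z)-\Omega_n(\hat w,\mathbf z)\le1-w. \tag{13}$$

By (12), it is optimal to schedule the largest beliefs, so we may take $w_j\ge w_i$. If $w_j=w_i$, the exchange costs nothing. If $w_j>w_i$, apply (13) at TS $n+1$, using the upper bound for $j$ and the lower bound for $i$. The exchange costs at most

$$p(w_j-w_i)+\beta p(1-w_j)\le p(1-w_i).$$

In this case $r(s_i)\ge p_{11}$. Indeed, $h_i=h_j=0$ would imply $a_j>a_i$, and so $r(s_j)>r(s_i)$, which is impossible. One of the two reports is therefore $1$, and $r(s_i)=\max\{r(s_i),r(s_j)\}\ge r(1,1)=p_{11}$.

We also have $w_i\le r(s_i)$ for every node, since $X_a\le\min\{B,S_a\}$. So for each $i\in\mathcal K$, the reward $pw_i$ plus the cost of its exchange, if any, is at most $p\,r(s_i)/p_{11}$. Hence

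$$\Omega_n(\mathbf s)\le\frac{p}{p_{11}}\sum_{i\in\mathcal K}r(s_i)+\beta\,\mathbb E\,\Omega_{n+1}(\mathbf s').$$

Iterating gives $p_{11}\Omega_1\le V^{\rm MP}$. ∎

## Appendix D: Proof of Theorem 5

Take $p_{10}=\epsilon$, $p_{01}=\kappa\epsilon$ and $N=\lceil\kappa^{-3/2}\rceil$, so that $\pi=\kappa/(1+\kappa)$. Terms written $O(1)$ are bounded as $T\to\infty$.

*Upper bound for MP.* We have $r(a,0)\le Bp_{01}a$ and $r(a,1)\le a$. The ages at the successive activations of one node sum to at most $T+O(1)$. Activations with $h=0$ therefore contribute at most $NBp_{01}T+O(1)$.

Group the other activations into *runs*. A run starts when a node with $h=0$ reports $1$. It consists of that node's later activations, up to and including its next report of $0$. Each activation in a run ends it with conditional probability $(1-\pi)(1-\rho^a)\ge\epsilon$. So the expected contribution of a run is at most $B/\epsilon$. Runs already in progress in TS 1 contribute $O(1)$.

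Call a run *primary* if all other nodes have $h=0$ when it starts. Primary runs do not overlap in time. Since $r(a,1)\le a$, together they contribute at most $T$.

Any other run starts in a TS in which MP prefers a state $(a,0)$ to a state with $h=1$. This requires $Bp_{01}a\ge p_{11}$. There are at most $NBp_{01}T/p_{11}+O(1)$ such activations, and each starts a run with conditional probability at most $\pi\le\kappa$. Adding the contributions gives

$$\limsup_{T\to\infty}\frac{V^{\rm MP}}T\le1+NB\kappa\epsilon+\frac{NB^2\kappa^2}{1-\epsilon}. \tag{14}$$

*Lower bound for the optimum.* Use periods of $N+L$ TSs, with $L>B$. Schedule every node once in the first $N$ TSs. If at least $B$ nodes report $1$, cycle through $B$ of them for the remaining $L$ TSs. Otherwise schedule arbitrarily.

Suppose that at least $B$ nodes are in EH state $1$ at the start of a period, and that no EH state changes during it. Then each of its last $L-B$ TSs delivers $B$ units. The EH chains do not depend on the policy and converge to stationarity. Hence

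$$\liminf_{T\to\infty}\frac{V_1}T\ge\frac{B(L-B)}{N+L}\Big(\mathbb P\big(\mathrm{Bin}(N,\pi)\ge B\big)-N(N+L)\epsilon\Big). \tag{15}$$

As $\kappa\to0$, we have $N\pi\to\infty$ and $N\kappa^2\to0$. Choose $\kappa$ small, then $L$ large, and then $\epsilon$ small. The right sides of (14) and (15) approach $1$ and $B$, respectively. ∎
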